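# One Module at a Time: Generic Identifiability of Modular Hierarchies from Unpaired Partial Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual representation learning presumes that partial views, met at different times, add up to one model of the world. We prove that this can hold even when no two modules are ever observed together.

We consider stationary Markov processes on compact state spaces, with smooth positive mechanisms, whose modules influence each other with a one-step delay along an acyclic graph. Each module is recorded alone, through its own unknown invertible mixing. For Baire-generic mechanisms, the laws of these recordings determine the graph, every mechanism, and the joint law. Uniqueness holds among all such models in which every module is recorded, none is duplicated, and distinct parent values modulate a child's dependence on its own past differently.

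The result extends to views that mix several modules, under sufficient variability and a condition on the views that holds for windows of consecutive layers. For finite-state modules recorded alone, it holds for almost every parameter. Counterexamples show that the conditions on memory, modulation and symmetry cannot be dropped. All results are at the population level.

## 1 Introduction

A continual learner never sees the whole world at once. Each stage exposes a few factors, and old data are gone by the time new factors appear. Before asking how to avoid forgetting, one should therefore ask whether the stages contain the global model at all.

Sun et al. [1] proposed an attractive answer in MoRe. They organize latent factors into modules, with fundamental modules driving specific ones through delayed effects, and argue that this hierarchy can be assembled from partial views. Their theorems, however, concern a single process in which every layer is visible. When a parent is hidden, the visible factors are in general neither Markov nor conditionally independent, so those theorems do not apply. Their reuse test also needs a mixing function shared by all stages, and its accuracy falls to 0.50 when the new observations are rotated.

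There is a more basic obstacle. A mechanism is a joint property of a module and all its parents. If they are never recorded together, the data seem to say nothing about it. For independent snapshots this is true, since every family of marginals is compatible with independence.

We show that sequential data behave differently. A parent changes how its child depends on the child's own past. From long trajectories of the child, one can recover the law of this modulation together with the mechanism that responds to it. The modulation is a relabeled copy of the parents' process, so its dynamics reveal which modules the parents are.

The contributions are as follows. They all assume compact state spaces, one-step delays, and smooth positive mechanisms.

1. Under explicit nondegeneracy conditions, one view without hidden mediators identifies its modules, their mechanisms, and the process law of their parents. Hidden parents may have much larger dimension than the view (Theorem 1).
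2. If, in addition, the views cover all modules and can be sorted so that hidden ancestors come first, groups of modules have distinguishable dynamics, and no module is duplicated, then the views identify the entire model. They need no overlap, pairing, intervention or shared mixing (Theorem 2).
3. For every acyclic graph, the conditions on the mechanisms hold for Baire-generic smooth models. Those needed for single-module views hold for almost every finite-state model (Theorem 3).

Section 4 turns these results into an idealized learner whose library is never revised and does not depend on stage order.

## 2 Problem Setting

**Data Generating Process.** Let $V$ be the vertex set of a finite directed acyclic graph. Module $v\in V$ takes values in $\mathcal Z_v$, a cube or a compact connected smooth manifold of positive dimension. Densities are taken with respect to smooth positive probability measures. For $A\subseteq V$, write $\mathcal Z_A=\prod_{v\in A}\mathcal Z_v$ and $Z_t^A=(Z_t^v)_{v\in A}$, and let $\mathcal Z=\mathcal Z_V$. The process $Z_t$ is stationary and Markov, with transition density

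$$
q(z'\mid z)=\prod_{v\in V}p_v\big(z'_v\mid z_v,z_{\mathrm{pa}(v)}\big). \tag{1}
$$

Dependence within a module is unrestricted. This is the single-lag model of [1], on compact spaces and with unknown numbers and sizes of modules.

A set is *ancestral* if it contains the parents of its members. Ancestral sets form Markov chains on their own. The *pair law* of $A$ is the law of $(Z_0^A,Z_1^A)$.

**Unpaired Partial Views.** There are finitely many stages. Stage $s$ shows an unknown nonempty set $S_s\subseteq V$ through an unknown smooth embedding $g_s$:

$$
X_t^s=g_s\big(Z_t^{S_s}\big).
$$

The learner receives the law of each process $(X_t^s)_t$ and nothing about their joint law. The maps $g_s$ are unrelated. Let $N_s$ be the set of ancestors of $S_s$ outside $S_s$. We use two conditions on the views.

- **V1 (No Hidden Mediator).** No member of $N_s$ has a parent in $S_s$.
- **V2 (Coverage).** Every module is shown at some stage. In some ordering of the stages, each $N_s$ lies in the union of the preceding views.

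The ordering in V2 is unknown and need not be the order of arrival. Both conditions hold for any cover of a layered hierarchy by windows of consecutive layers, as one sees by sorting the windows by their first layer.

In the *single-module regime*, each view of the true and estimated models contains one module. Then V1–V2 only require that every module be shown. In this regime we also allow $\mathcal Z_v$ to be a finite set with at least two elements, and smoothness is then vacuous.

**Identifiability.** Hats denote the estimated model, which may have a different graph and different modules. Two models are *observationally equivalent* if they induce the same law at each stage. They are *isomorphic* if a bijection of their modules, together with one diffeomorphism per module, carries the graph, mechanisms, views and mixings of one to those of the other. Isomorphic models give the same joint law to all the $X^s$, as if they had been recorded simultaneously.

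**Example 1 (Three Recordings).** Weather and tide both drive an animal's behavior. One study films the sky, another measures the water, and a third tracks the animal, each in a different year. We ask whether these recordings determine the animal's response to each combination of weather and tide.

## 3 Theoretical Guarantees

Theorem 1 describes what one stage determines, Theorem 2 joins the stages, and Theorem 3 shows that the conditions are typical. Full proofs are in Appendix A.

Define the *signature* of a parent value $h\in\mathcal Z_{\mathrm{pa}(v)}$ as the following function on $\mathcal Z_v^4$:

$$
\kappa_v(h)(a,b,a',b')=\frac{p_v(a'\mid a,h)\,p_v(b'\mid b,h)}{p_v(b'\mid a,h)\,p_v(a'\mid b,h)}. \tag{2}
$$

These are the odds ratios between the module's present and next values when its parents equal $h$. Ratios of this kind appear in the identification arguments of [5, 6].

- **A1 (Smooth and Positive Density).** Every $p_v$ is $C^\infty$ and positive.
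- **A2 (Recoverable Delay).** Let $Qf(z)=\mathbb E[f(Z_1)\mid Z_0=z]$. There are positive numbers $\epsilon_n\to0$ such that, for all smooth functions $D>0$ and $f$, the operator $\epsilon_n+DQ$ is invertible on $L^2$ for large $n$, and $\epsilon_n(\epsilon_n+DQ)^{-1}f\to0$.
- **A3 (Modulating Parents).** Every map $h\mapsto\kappa_v(h)$ is injective.
- **A4 (Sufficient Variability).** For each $z'$, the following functions of $z$ are linearly independent: the constant $1$, and all first and second partial derivatives in $z_v'$ of $\log p_v(z'_v\mid z_v,z_{\mathrm{pa}(v)})$, for $v\in V$, with mixed derivatives counted once.

A2 says that the regularized solutions [17] of $DQu=f$ have vanishing residual. It excludes, for instance, a module without memory. A4 is the variability condition of [1], written without differentiating in the past.

**Theorem 1 (Identifiability of Modules and Their Inputs).** *Suppose the true and estimated models induce the same law at one stage, with views $S$ and $\hat S$. Assume both satisfy V1, A1, A3 and A4, and that their hidden chains $Z^N$ and $\hat Z^{\hat N}$ satisfy A2 with the same sequence. A4 may be omitted in the single-module regime.*

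*Then there are a bijection $v\mapsto\hat v$ from $S$ to $\hat S$, diffeomorphisms $T_v:\mathcal Z_v\to\hat{\mathcal Z}_{\hat v}$, and homeomorphisms $\chi_v:\mathcal Z_{\mathrm{pa}(v)}\to\hat{\mathcal Z}_{\mathrm{pa}(\hat v)}$ such that:*

1. *$g=\hat g\circ(T_v)_{v\in S}$;*
2. *$(T_vZ_t^v,\chi_vZ_t^{\mathrm{pa}(v)})_t$ has the law of $(\hat Z_t^{\hat v},\hat Z_t^{\mathrm{pa}(\hat v)})_t$;*
3. *$T_v$ carries the distribution $p_v(\cdot\mid y,h)$ to $\hat p_{\hat v}(\cdot\mid T_vy,\chi_vh)$, for all $y$ and $h$.*

**Proof Sketch.** The likelihood of a visible path is a product of multiplication operators separated by hidden transitions. Paths that stay at one value give all positive powers of a single such factor. A2 lets us extrapolate from these powers and delete a hidden transition. The multiplication operators then become adjacent and combine into signatures. Hence any function of the signature can be inserted at any time, as though it had been observed. By A3, this amounts to observing the hidden parents. Conditional independence is thereby restored, and A4 separates the modules.

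Theorem 1 gives each module an anonymous input. The next condition lets us recognize it.

- **A5 (Distinguishable Groups).** If a homeomorphism $\mathcal Z_A\to\mathcal Z_B$, applied at both times, carries the pair law of $A$ to that of $B$, then $A=B$ and the homeomorphism is the identity.

A model has *no duplicates* if no two of its modules have the same process law up to a diffeomorphism. This is much weaker than A5. It prevents an estimator from storing a second copy of a module that returns at a later stage.

**Theorem 2 (Identifiability of the Global Hierarchy).** *Suppose the true model satisfies V1–V2 and A1–A5. Then every observationally equivalent model that satisfies V1–V2, A1, A3 and A4 and has no duplicates is isomorphic to it. A4 may be omitted for both models in the single-module regime.*

**Proof Sketch.** Follow the estimated model's ordering in V2. At each stage its hidden ancestors have already been matched to true modules, so they inherit A2 and Theorem 1 applies. The estimated parents of a new module then form a true group with the same dynamics as its true parents. By A5, these are the same group with the same labeling.

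**Theorem 3 (The Conditions Are Typical).** *Fix any acyclic graph and state spaces, and consider mechanisms satisfying A1.*

*(a) For continuous state spaces, A2–A5 hold on a countable intersection of open dense sets in the $C^\infty$ topology.*

*(b) For finite state spaces, A2 holds with every sequence if all matrices $p_v(\cdot\mid\cdot,h)$ are invertible. A5 holds if the numbers $\Pr(Z_0^A=z)$, over nonempty $A$ and $z\in\mathcal Z_A$, are pairwise distinct. A2, A3 and A5 hold for Lebesgue-almost every parameter.*

*(c) In either case, A2 holds with every sequence if $\operatorname{Cov}(f(Z_0),f(Z_1))>0$ for all nonconstant $f\in L^2$.*

**Proof Sketch.** The main point is A2 in (a). We replace the mechanisms by nearby finite-rank ones, working from specific to fundamental modules. Each module is resolved so finely that its descendants see it as locally constant. The resulting operator has an approximate inverse, which controls all multipliers $D$ in a compact family at once. A3–A5 follow by counting dimensions.

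The exceptional sets in Theorem 3 do not depend on the views or the mixings. In particular, within the model class of Theorem 2, a generic hierarchy of any depth and in-degree is determined by its single-module recordings.

## 4 Method

The proofs give a continual learner that operates on exact stage laws. It maintains a library of records, one per module.

**Local Estimation.** At a new stage, fit any model that reproduces that stage's law and meets the hypotheses of Theorem 1. For each visible module, form a record containing its pair law, the pair law of its parents taken as one block, and its mechanism. Keep the stage's encoder and discard the data.

**Reuse Assessment.** If the module's pair law matches that of a stored module under a homeomorphism, reuse the stored record through this map. Otherwise append the new record, initially unlinked.

**Linking.** The linked records define a model of the form (1). Suppose an unlinked record's input has the pair law of some set $A$ of linked records, up to a homeomorphism. Link it to $A$ through that map, and repeat while possible. The set $A$ may be empty.

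**Proposition 4 (Order-Free Learning without Revision).** *Suppose the true model satisfies V1 and A1–A5, with A4 omitted in the single-module regime. Suppose each local fit meets the hypotheses of Theorem 1 with the true model's sequence in A2. After any stages, in any order, the library has exactly one record for each module shown so far. The linked records are those whose ancestors have all been shown, and they reproduce the true model on that set. No record or link is ever changed.*

*Proof.* By Theorem 1, each record is a relabeled copy of a true module with its input and mechanism. By A5, two records match exactly when they describe the same module, and the matching map is unique.

Suppose inductively that the linked records reproduce a true ancestral set. By A5, the input of $v$ matches $A$ exactly when $A=\mathrm{pa}(v)$, and only through the correct map. Thus every link is correct, and a record is linked as soon as its parents are. Acyclicity gives the stated linked set. ∎

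The requirement of a common sequence is automatic when the true model and the local fits satisfy the criteria for A2 in Theorem 3(b) or (c). The proposition does not need V2.

## 5 Counterexamples

All examples use single-module views with identity mixing. Two of them use the following mechanism on $\{\pm1\}$:

$$
p(y'\mid y,u)=\tfrac12\big[1+y'\big(m(u)+y/2\big)\big],\qquad |m(u)|<\tfrac12. \tag{3}
$$

Its matrices are invertible. Its odds ratio $(9/4-m^2)/(1/4-m^2)$ determines $|m|$.

**Q1: Is it enough that a parent affects its child?** No. Let $U$ and $Y$ be binary chains with stationary laws $\pi_U=(1/3,2/3)$ and $\pi_Y=(1/5,4/5)$. Each keeps its value with probability $1/2$ and is otherwise redrawn from its stationary law. Call the kernels $P_U$ and $P_Y$. For nonzero centered functions $\varphi(y),\psi(u)$ and small $c$, replace $P_Y$ by

$$
p_c(y'\mid y,u)=P_Y(y,y')\,\frac{1+c\,\varphi(y')\psi(u)}{1+\frac c2\varphi(y)\psi(u)}.
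$$

With $\Lambda_y(u)=\pi_U(u)(1+\frac c2\varphi(y)\psi(u))$, we have the intertwining relation [20]

$$
\sum_u\Lambda_y(u)\,p_c(y'\mid y,u)\,P_U(u,u')=P_Y(y,y')\,\Lambda_{y'}(u').
$$

So $Y$ is Markov with kernel $P_Y$ for every $c$. The edge $U\to Y$, its absence, and by symmetry its reversal are indistinguishable. A2 and A5 hold by Theorem 3(b), but the signature does not depend on $u$. Thus A3 cannot be dropped for either model.

**Q2: Must parents have memory?** Yes. Let $U_t\in\{\pm1\}$ be independent with mean $1/3$, and use (3) with $m(u)=0.3+\gamma(u-1/3)$. The law of $Y$ does not depend on $\gamma$. For small $\gamma\neq0$, A3 and A5 hold and only A2 fails.

**Q3: Can injectivity replace A2 in Theorem 1?** No. On the two-dimensional torus, let

$$
U_{t+1}=MU_t+\xi_t,\qquad M=\begin{pmatrix}5&2\\2&1\end{pmatrix},
$$

with wrapped Gaussian noise. The transition operator permutes Fourier modes with nonzero weights, so it is injective and has dense range.

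Let $e_1,\dots,e_4$ be the sines and cosines of the two coordinates. Let $\beta_1,\dots,\beta_4$ be small, nonzero, smooth, centered functions on a circle, with disjoint supports. Set

$$
p(y'\mid y,u)=1+\sum_j\beta_j(y)\beta_j(y')e_j(u).
$$

Taking $b,b'$ outside the supports in (2) verifies A3.

For $k_t\in\{0,(\pm1,0),(0,\pm1)\}$, not all zero, we have $\sum_{t\le n} M^tk_t\ne0$. Indeed, take the inner product with the eigenvector $(1,\sqrt2-1)$, whose eigenvalue is $3+2\sqrt2$. The last nonzero term is at least twice as large in absolute value as all earlier terms together.

Hence every nonempty product of functions $e_j(U_t)$ at distinct times has mean zero. Started independently of $U$, the process $Y$ is therefore independent and uniform, and the same holds in stationarity. A parentless module reproduces its law.

**Q4: Can symmetries be allowed?** No. Let $U$ be a symmetric chain on $\{\pm1\}$ with an invertible kernel. Give it two children of type (3), with $m_1(u)=0.3+0.1u$ and $m_2(u)=0.2\pm0.1u$. The sign affects no single-module law. It does reverse the children's covariance, which equals $\pm0.01\operatorname{Var}(\sum_{k\ge0}2^{-k}U_{-k})$. Only A5 fails.

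## 6 Related Work

Temporal identifiability results [1–4] use one observed process that carries the whole latent state, possibly over a time window. Multi-view identification uses simultaneously observed views [12], or visibility patterns with one common full view [11].

The closest work on unpaired data is linear. Sturma et al. [9] align domains through shared latent variables with distinguishable noise laws, and A5 is a dynamical version of their matching idea. Jigsaw-CRL [10] assembles a global causal order from interventions, provided each direct step of the order is resolved within some client. Related problems are the causal marginal problem [13] and the stitching of neural recordings with linear dynamics [14]. Theorem 2 recovers nonparametric mechanisms when the views share no variable and contain no edge.

Theorem 1 is closest to Hu and Shum [5], who use four-point ratios to identify a scalar hidden state. They allow feedback from the observations, but assume injective observation operators and a normalization. Other results treat finite hidden states [6, 7], translation emissions [8], or linear autoregressions [15]. Our argument needs no injective observation operator and places no bound on the hidden dimension.

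Several proof ingredients are classical: operator products for path likelihoods [16], almost-commuting finite-rank projections [18], and dimension counts as in embedding theory [19]. The unmixing step follows [1].

## 7 Conclusion

Delayed, one-directional influence can identify a hierarchy that is never observed as a whole. Under the conditions of Theorem 2, each module's trajectory law contains its mechanism and a recognizable copy of its parents' process. Reuse and composition can then be decided from dynamics, even when the stages share neither variables nor an observation map.

## Appendix A: Definitions and Proofs

### A.1 Preliminaries

All function spaces are real. Under A1 the transition operators are compact. The transition densities are bounded below, so Doeblin's theorem gives a unique stationary law and geometric convergence to it. The stationary density is smooth and positive.

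**Lemma 5.** *Let $B$ be compact, let $G$ be a closed $B$-invariant subspace, and let $\epsilon>0$. If $\epsilon+B$ is invertible, then $(\epsilon+B)^{-1}G=G$.*

*Proof.* The restriction of $\epsilon+B$ to $G$ is injective. By the Fredholm alternative it is onto $G$. ∎

Apply this to the functions of an ancestral set $N$, with $D$ depending only on $z_N$. It shows that A2 passes from $Z$ to $Z^N$ with the same sequence. A2 is also invariant under diffeomorphisms, since they preserve smoothness and change $L^2$ norms only by bounded factors.

### A.2 Recovering the Signature Process

Let $\mathcal Y,\mathcal H_1,\mathcal H_2$ be products of state spaces. For $i=1,2$, let $(Y_t^i,H_t^i)$ be a stationary chain on $\mathcal Y\times\mathcal H_i$ with transition density

$$
p_i(y'\mid y,h)\,q_i(h'\mid h),
$$

where both factors are smooth and positive. Let $\pi_i$ be its stationary density and $Q_i$ the operator of $q_i$. Define $\kappa_i:\mathcal H_i\to C(\mathcal Y^4)$ from $p_i$ by (2).

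**Lemma 6.** *Suppose $Q_1$ and $Q_2$ satisfy A2 with the same sequence. If $Y^1$ and $Y^2$ have the same law, then so do $(Y_t^1,\kappa_1(H_t^1))_t$ and $(Y_t^2,\kappa_2(H_t^2))_t$.*

*Proof.*

**Step 1: Put both models in one space.** Work in $L^2(\mathcal H)$, where $\mathcal H=\mathcal H_1\sqcup\mathcal H_2$. Let $Q=Q_1\oplus Q_2$, and let $\kappa$ equal $\kappa_i$ on $\mathcal H_i$. For $a,b\in\mathcal Y$, let $D_{ab}$ be multiplication by $p_i(b\mid a,\cdot)$ on $\mathcal H_i$. Define

$$
\ell_a(f)=\int_{\mathcal H_1}\pi_1(a,h)f(h)\,dh-\int_{\mathcal H_2}\pi_2(a,h)f(h)\,dh.
$$

The difference between the two densities of a visible path $(y_0,\dots,y_k)$ is

$$
\ell_{y_0}\big(D_{y_0y_1}Q\,D_{y_1y_2}Q\cdots D_{y_{k-1}y_k}Q\,1\big).
$$

It vanishes for every path, by the hypothesis and continuity. Let $G_a$ be the closed span of the vectors in parentheses, over all $k\ge0$ and all paths with $y_0=a$. These spanning vectors are smooth, and

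$$
1\in G_a,\qquad \ell_a(G_a)=0,\qquad D_{ab}Q\,G_b\subseteq G_a. \tag{4}
$$

**Step 2: Delete a hidden transition.** Fix $b$ and put $B=D_{bb}Q$. By (4), $G_b$ is $B$-invariant. Let $f$ be a spanning vector of $G_b$. For large $n$, A2 and Lemma 5 give

$$
u_n=(\epsilon_n+B)^{-1}f\in G_b,\qquad Bu_n=f-\epsilon_nu_n\to f.
$$

Set $M_{ab}=D_{ab}D_{bb}^{-1}$. Then $M_{ab}f=\lim_nD_{ab}Qu_n\in G_a$. Consequently

$$
M_{ab}G_b\subseteq G_a. \tag{5}
$$

**Step 3: Turn inclusions into equalities.** Let $\mathcal A_a$ be the set of continuous functions $m$ with $mG_a\subseteq G_a$. It is a uniformly closed algebra containing the constants. By polynomial approximation of $1/x$, it contains the reciprocal of each of its strictly positive elements.

By (5), $M_{ab}M_{ba}\in\mathcal A_a$. Its reciprocal is also in $\mathcal A_a$, so

$$
G_a=M_{ab}M_{ba}G_a\subseteq M_{ab}G_b\subseteq G_a.
$$

Thus $M_{ab}G_b=G_a$. Multiplication operators commute, so $\mathcal A_a=\mathcal A$ does not depend on $a$.

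**Step 4: Form the signatures.** The operator $M_{aa'}M_{ba'}^{-1}M_{bb'}M_{ab'}^{-1}$ acts along

$$
G_a\to G_{b'}\to G_b\to G_{a'}\to G_a.
$$

The factors $D_{a'a'}$ and $D_{b'b'}$ cancel, leaving multiplication by $\kappa(\cdot)(a,b,a',b')$. This function therefore belongs to $\mathcal A$. Evaluations at $(a,b,a',b')$ separate the points of the compact set $\kappa(\mathcal H)$. By the Stone–Weierstrass theorem, $F\circ\kappa\in\mathcal A$ for every continuous $F$ on that set.

**Step 5: Insert the signatures into paths.** Let $m_t=F_t\circ\kappa$, with $F_t$ continuous. Applying (4) and Step 4 from right to left gives

$$
\ell_{y_0}\big(m_0D_{y_0y_1}Q\,m_1D_{y_1y_2}Q\cdots D_{y_{k-1}y_k}Q\,m_k\big)=0.
$$

Integrate against a continuous function $\phi(y_0,\dots,y_k)$. This shows that

$$
\mathbb E\Big[\phi(Y_0^i,\dots,Y_k^i)\prod_{t=0}^kF_t\big(\kappa_i(H_t^i)\big)\Big]
$$

is the same for $i=1,2$. These expectations determine the laws. ∎

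### A.3 Proof of Theorem 1

**Step 1: Recover the hidden parents.** The two observation laws have the same support, so $T=\hat g^{-1}\circ g$ is a diffeomorphism. Use it to regard both visible processes as taking values in $\mathcal Y=\mathcal Z_S$. This multiplies the estimated visible transition density by a Jacobian $J(y')$, which cancels in (2). By V1, $N$ and $\hat N$ are ancestral. Lemma 6 therefore applies, with $p_1=\prod_{v\in S}p_v$.

Let $W$ be the set of parents of members of $S$ that lie outside $S$. The signature $\kappa_1$ depends only on $w\in\mathcal Z_W$. We check that it determines $w$. Fix $v\in S$, and choose $a,b,a',b'$ that all agree outside module $v$. Every factor of (2) then cancels except the one from $p_v$. By A3, this factor determines the hidden parents of $v$.

The same argument applies to $\kappa_2$, in the estimated coordinates. Both maps are thus continuous injections on compact spaces. By Lemma 6 and full support, their images coincide. Hence $\chi=\kappa_2^{-1}\kappa_1$ is a homeomorphism, and

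$$
\Phi(y,w)=(Ty,\chi w)
$$

carries the process law of $Z^{S\cup W}$ to that of $\hat Z^{\hat S\cup\hat W}$.

Compare the conditional laws of the next visible state. By continuity, for all $z\in\mathcal Z_{S\cup W}$ and all $y'$, with $\hat y'=Ty'$,

$$
\sum_{v\in S}\log p_v(y'_v\mid z)=\sum_{u\in\hat S}\log\hat p_u(\hat y'_u\mid\Phi z)+\log J(y'). \tag{6}
$$

**Step 2: Separate the modules.** This step is unnecessary in the single-module regime. Otherwise we argue as in [1]. Let $\alpha$ and $\beta$ be coordinates of $\hat y'$ in different estimated modules. Applying $\partial_\alpha\partial_\beta$ to (6) shows that

$$
\sum_{v\in S}\Big[\sum_{i,j}(\partial_i\partial_j\log p_v)\,\partial_\alpha y'_{v,i}\,\partial_\beta y'_{v,j}+\sum_i(\partial_i\log p_v)\,\partial_\alpha\partial_\beta y'_{v,i}\Big]
$$

does not depend on $z$. By A4, the symmetric product of the vectors $\partial_\alpha y_v'$ and $\partial_\beta y_v'$ vanishes. So one of these vectors is zero.

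At each point, the nonzero differential of $y'_v$ therefore involves exactly one estimated module. That module is locally constant, hence constant by connectedness. Thus $y'_v$ is a function of one estimated module $\hat v$.

Symmetrically, each estimated module is a function of one true module. No module is a function of a different module of the same model, so the two assignments are mutually inverse. Hence $T=(T_v)_v$ with each $T_v$ a diffeomorphism. This proves assertion 1.

**Step 3: Identify each input.** Put $\hat z=\Phi z$. Taking marginals in (6), we see that $T_v$ carries $p_v(\cdot\mid z_v,z_{\mathrm{pa}(v)})$ to $\hat p_{\hat v}(\cdot\mid T_vz_v,\hat z_{\mathrm{pa}(\hat v)})$. Varying $z_v$ alone changes neither parent value. Therefore

$$
\kappa_v(z_{\mathrm{pa}(v)})=\hat\kappa_{\hat v}(\hat z_{\mathrm{pa}(\hat v)})\circ T_v^{\times4}.
$$

By A3, each side is a continuous injection of the corresponding parent space. Their images coincide because $\Phi$ is onto. So $\hat z_{\mathrm{pa}(\hat v)}=\chi_v(z_{\mathrm{pa}(v)})$ for a homeomorphism $\chi_v$. This gives assertion 3, and assertion 2 follows from Step 1. ∎

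### A.4 Proof of Theorem 2

A *partial isomorphism* is a bijection between ancestral sets $I\subseteq V$ and $\hat I\subseteq\hat V$, together with diffeomorphisms $(R_v)_{v\in I}$, that preserves parents and mechanisms. By uniqueness of stationary laws, it carries the law of $Z^I$ to that of $\hat Z^{\hat I}$. We start from the empty one and process the stages in the estimated model's ordering from V2.

At stage $s$ we have $\hat N_s\subseteq\hat I$. So $\hat Z^{\hat N_s}$ is a diffeomorphic copy of a true ancestral chain. By Section A.1, both hidden chains satisfy A2 with the true model's sequence. Theorem 1 gives $v\mapsto\hat v$, $T_v$ and $\chi_v$. Treat the modules $\hat v\in\hat S_s$ in a topological order of the estimated graph.

**Case 1: $\hat v\in\hat I$.** Let $u$ be its true partner. The map $R_u^{-1}T_v$ carries the pair law of $v$ to that of $u$. By A5, $u=v$ and $T_v=R_v$.

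**Case 2: $\hat v\notin\hat I$.** Then $v\notin I$, since otherwise its existing partner and $\hat v$ would be duplicates. All parents of $\hat v$ lie in $\hat I$, the hidden ones by V2 and the visible ones by the topological order. Let $A\subseteq I$ be their partners, and let $R_A=(R_u)_{u\in A}$. The homeomorphism

$$
R_A^{-1}\chi_v:\mathcal Z_{\mathrm{pa}(v)}\to\mathcal Z_A
$$

preserves pair laws. By A5, $A=\mathrm{pa}(v)$ and $\chi_v=R_A$. Assertion 3 of Theorem 1 now shows that adding $v\mapsto\hat v$, with $R_v=T_v$, gives a larger partial isomorphism.

In both cases $v$ is matched to $\hat v$ through $T_v$. So the partial isomorphism preserves the view and the mixing of stage $s$. Every module of either model is shown at some stage, so the process ends with an isomorphism. ∎

### A.5 Proof of Theorem 3(a): Recoverable Delay

Let $\Theta$ be the set of mechanisms satisfying A1. It is open in a closed affine subspace of a Fréchet space, so it is a Baire space. Number the modules $1,\dots,d$, parents first. Let $K_v$ be the operator on $L^2(\mathcal Z)$ that resamples coordinate $v$ from $p_v$ and leaves the others fixed. Updating children before their parents gives

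$$
Q=K_dK_{d-1}\cdots K_1. \tag{7}
$$

**Step 1: Reduce to a density statement.** Let $\mathcal C_n$ be the set of pairs $(D,f)$ of $n$-Lipschitz functions on $\mathcal Z$ with $1/n\le D\le n$ and $|f|\le n$. It is compact in the uniform norm. Let $O_n\subseteq\Theta$ consist of the models for which some $\epsilon\in(0,1/n)$ satisfies

$$
\epsilon+DQ\text{ is invertible and }\|\epsilon(\epsilon+DQ)^{-1}f\|<1/n\quad\text{for all }(D,f)\in\mathcal C_n.
$$

By compactness, $O_n$ is open. Every model in $\bigcap_nO_n$ satisfies A2. It remains to show that $O_n$ is dense.

Finite sums of products of smooth functions are dense in $C^\infty$. We may therefore start from a model in which each $p_v(\cdot\mid\cdot,h)$ lies in $E_v^0\otimes E_v^0$, for a finite-dimensional space $E_v^0\subset C^\infty(\mathcal Z_v)$ containing $1$. Normalization is restored by adding $1-\int p_v\,dy'$, and positivity survives a close approximation. Let $K_v^0(h)$ be the corresponding operator on $L^2(\mathcal Z_v)$.

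Fix $\delta>0$ with

$$
\delta\le\frac1{2n^2},\qquad (1+4n^2)(n+n^3)\,\delta<\frac1n. \tag{8}
$$

**Step 2: Choose almost-commuting projections.** Partition $\mathcal Z_v$ into small cells $C_i$ of positive measure. The space $\bigoplus_i1_{C_i}E_v^0$ contains $E_v^0$ and all cell indicators. Its orthogonal projection commutes with those indicators. Hence, for a fine partition, it commutes up to an arbitrarily small norm error with any prescribed continuous matrix-valued multiplier.

Keep $E_v^0$ fixed and approximate a basis of its complement in this space by smooth functions. The projection changes arbitrarily little in norm. We obtain a finite-dimensional space $E_v\supseteq E_v^0$ of smooth functions, with projection $\Pi_v$, which still has the commutation property. By using fine enough partitions, we also arrange that $\dim E_v\ge2\dim E_v^0$ and

$$
\|(I-\Pi_v)(f/D)\|\le\delta/d\quad\text{for all }(D,f)\in\mathcal C_n. \tag{9}
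$$

Here $\Pi_v$ acts in coordinate $v$.

**Step 3: Make a mechanism invertible on $E_v$.** Decompose orthogonally

$$
E_v^0=\mathbb R1\oplus F,\qquad E_v=\mathbb R1\oplus F\oplus F'\oplus F'',\qquad \dim F'=\dim F.
$$

Let $J_v$ exchange $F$ and $F'$ isometrically, fix $F''$, and vanish on constants and on $E_v^\perp$. Set

$$
K_v(h)=K_v^0(h)+\eta_vJ_v.
$$

For small $\eta_v>0$, this is a positive normalized mechanism, as close to the original in $C^\infty$ as we wish.

It is invertible on $E_v$ for every $h$. Indeed, suppose it annihilates $c+x+x'+x''$. The $F'$ and $F''$ components give $x=x''=0$. What remains is $c+\eta_vJ_vx'=0$, so $c=0$ and $x'=0$. Let $K_v^+$ be the pointwise inverse, extended by zero on $E_v^\perp$. It is continuous in $h$, and $K_vK_v^+=\Pi_v$.

**Step 4: Work from specific to fundamental modules.** Write $Q_v=K_d\cdots K_v$ and $P_v=\Pi_d\cdots\Pi_v$. By downward induction, we construct operators $U_v=P_vU_vP_v$ that are continuous matrix-valued functions of $z_1,\dots,z_{v-1}$ and satisfy

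$$
Q_v=Q_vP_v,\qquad \|Q_vU_v-P_v\|\le(d-v+1)\,\delta/d.
$$

Start with $Q_{d+1}=P_{d+1}=U_{d+1}=I$. Given the objects with index $v+1$, use Step 2 to choose $E_v$ so that

$$
\|Q_{v+1}\|\,\|\Pi_vU_{v+1}-U_{v+1}\Pi_v\|\le\delta/d.
$$

Then choose $K_v$ by Step 3, and put $U_v=K_v^+\Pi_vU_{v+1}\Pi_v$. We get

$$
Q_vU_v=Q_{v+1}U_{v+1}\Pi_v+Q_{v+1}(\Pi_vU_{v+1}-U_{v+1}\Pi_v)\Pi_v,
$$

which proves the bound. The identity $Q_v=Q_vP_v$ holds because $K_v=K_v\Pi_v$ and $K_v$ commutes with $P_{v+1}$.

Let $P=P_1$, with range $E$. The perturbed model satisfies $Q=QP$ and $QU_1=P+R$, where $\|R\|\le\delta$. Since $P+R$ is injective on $E$, the rank of $Q$ equals $\dim E$. Therefore

$$
\ker Q=E^\perp,\qquad \operatorname{ran}Q=(I+R)E.
$$

**Step 5: Control all multipliers.** Take $(D,f)\in\mathcal C_n$ and $B=DQ$. Every $x\in\operatorname{ran}B$ has the form $D(I+R)e$ with $e\in E$. By (8),

$$
\langle e,x\rangle\ge(1/n-n\delta)\|e\|^2\ge\|e\|^2/(2n),\qquad \|x\|\le2n\|e\|.
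$$

Hence $\|x\|\le4n^2\|Px\|$. Counting dimensions gives $L^2=\operatorname{ran}B\oplus\ker B$. The projection $\Gamma$ onto $\operatorname{ran}B$ along $\ker B$ satisfies $P\Gamma=P$, so $\|\Gamma\|\le4n^2$.

Let $c>0$ be the least singular value of $Q$ on $E$. On $\operatorname{ran}B$ we have $\|Bx\|\ge c\|x\|/(4n^3)$. So $\epsilon+B$ is invertible for small $\epsilon>0$, and $\epsilon(\epsilon+B)^{-1}\to I-\Gamma$ in norm, uniformly in $D$.

Finally, $I-\Gamma$ annihilates $D(I+R)P(f/D)$. By (9) and (8),

$$
\|(I-\Gamma)f\|\le(1+4n^2)\,\|f-D(I+R)P(f/D)\|\le(1+4n^2)(n+n^3)\,\delta<1/n.
$$

The perturbed model therefore lies in $O_n$. ∎

### A.6 Proof of Theorem 3(a): Conditions A3–A5

**Lemma 7.** *Let $\mathcal M$ be a second-countable manifold of dimension less than $k$. Let $F:\Theta\times\mathcal M\to\mathbb R^k$ be continuous, and $C^1$ when $\Theta$ is restricted to any finite-dimensional affine slice. Suppose its derivative in $\theta$ is everywhere onto. Then the set of $\theta$ for which $F(\theta,\cdot)$ has a zero is meager.*

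*Proof.* For compact $C\subseteq\mathcal M$, the set of $\theta$ with a zero in $C$ is closed. Given $\theta_0$, compactness provides a finite-dimensional space $\Lambda$ of directions along which the derivative is onto near $\{\theta_0\}\times C$. In that neighborhood within $(\theta_0+\Lambda)\times\mathcal M$, the zeros form a $C^1$ manifold of dimension less than $\dim\Lambda$. Its projection to $\theta_0+\Lambda$ is null. So the closed set has empty interior. Now exhaust $\mathcal M$ by compact sets. ∎

When cubes occur, apply the lemma to each face. For a smooth function $\eta$, we use the direction

$$
\dot p_v=p_v\Big(\eta-\int p_v\,\eta\,dz'_v\Big).
$$

The derivative of $\log p_v$ is then $\eta$ minus a function that does not depend on $z_v'$. In each application, $k$ is chosen large enough for the lemma.

**Condition A3.** Fix $v$ and distinct points $y_0,\dots,y_k\in\mathcal Z_v$. On the manifold of parent values $h\ne h'$, let

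$$
F_i=\log\kappa_v(h)(y_i,y_0,y_i,y_0)-\log\kappa_v(h')(y_i,y_0,y_i,y_0),\qquad 1\le i\le k.
$$

A narrow bump $\eta$ at $(y_i,y_i,h)$ changes $F_i$ alone, so the derivative is onto. A failure of A3 gives a zero of $F$.

**Condition A4.** Fix $z^1,\dots,z^k\in\mathcal Z$ that differ pairwise in every module. A linear relation consists of a point $z'$ in a product chart, a constant $c_0$, and linear combinations $L_v$ of first and second derivatives in $z_v'$, not all zero. These data form a finite-dimensional manifold. Put

$$
F_i=c_0+\sum_vL_v\log p_v(z'_v\mid z^i).
$$

Choose $v$ with $L_v\ne0$. Take $\eta=\alpha(z_v')\beta(z_v)$, where $L_v\alpha=1$ at the given point and $\beta$ is a narrow bump at $z_v^i$. This changes $F_i$ alone. A failure of A4 gives a zero of $F$ in one of finitely many charts.

**Condition A5.** Let $\rho_A$ be the density of the pair law of $A$ relative to the product of its marginals. If a homeomorphism $\phi$ carries the pair law of $A$ to that of $B$, then by continuity

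$$
\rho_A(x,x')=\rho_B(\phi x,\phi x')\quad\text{for all }x,x'. \tag{10}
$$

We first compute a derivative. Let $0\le\eta(z_v,z_v')\le1$ be a bump whose support shrinks to a point. Then $\dot q=q(\eta+o(1))$ uniformly. The function $r(z')=\int\pi(z)\dot q(z'\mid z)\,dz$ has integral zero and tends to zero uniformly. Differentiating stationarity gives $\dot\pi=\sum_{j\ge0}(Q^*)^jr$, which tends to zero uniformly by Doeblin's theorem. Integrating out the modules outside $A$, we obtain

$$
\frac{\dot\rho_A(x,x')}{\rho_A(x,x')}=\begin{cases}\eta(x_v,x'_v)+o(1),&v\in A,\\ o(1),&v\notin A.\end{cases} \tag{11}
$$

Suppose $(A,B,\phi)$ violates A5. If $A\ne B$, we may assume there is $v\in A\setminus B$, after inverting $\phi$ if necessary. If $A=B$, then $\phi$ moves some coordinate $v$, so there is a nonempty open set $O$ such that $O$ and $\phi(O)$ have disjoint projections to $\mathcal Z_v$.

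In either case there are points $x_1,\dots,x_k$, with images $w_i=\phi(x_i)$, such that the $x_{i,v}$ are distinct and, if $v\in B$, differ from every $w_{j,v}$.

For fixed $A,B,v$, let $\mathcal M$ consist of all tuples $(x_i,w_i)_{i\le k}$ satisfying these inequalities. Its dimension is at most $2k\dim\mathcal Z$. Define $k^2$ functions

$$
F_{ij}=\log\rho_A(x_i,x_j)-\log\rho_B(w_i,w_j).
$$

By (11), a shrinking bump of height one at $(x_{i,v},x_{j,v})$ gives a derivative tending to the $(i,j)$ unit vector. So the derivative is onto. By (10), the violation gives a zero of $F$. Apply Lemma 7 with $k>2\dim\mathcal Z$ to each of the finitely many triples $(A,B,v)$. ∎

### A.7 Proof of Theorem 3(b) and (c)

**Finite spaces.** If all mechanism matrices are invertible, then so is $Q$, by (7). Hence $DQ$ is invertible and A2 holds with every sequence. A bijection preserving pair laws also preserves stationary probabilities, which gives the criterion for A5.

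These two criteria and A3 hold whenever finitely many rational functions of the parameters are nonzero. They are determinants, differences of odds ratios, and differences of stationary probabilities. We check that none vanishes identically.

For the first two kinds, let a module keep its value with a positive probability that differs across parent values, and otherwise resample uniformly. For the third, use independent memoryless modules with laws $\mu_v$. The probabilities are then the distinct polynomials $\prod_{v\in A}\mu_v(z_v)$. The exceptional set is therefore null.

**Positive autocovariance.** The hypothesis gives $\int f\,Qf\,d\pi>0$ for every nonzero $f$. Equip $L^2$ with the equivalent inner product $\int fg\,D^{-1}d\pi$. Then $B=DQ$ satisfies $\langle f,Bf\rangle>0$ for $f\neq0$.

It follows that $\epsilon+B$ is injective, hence invertible, and that $\|\epsilon(\epsilon+B)^{-1}\|\le1$. The range of $B$ is dense, because a vector $f$ orthogonal to it has $\langle f,Bf\rangle=0$. On that range,

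$$
\|\epsilon(\epsilon+B)^{-1}Bu\|=\epsilon\,\|u-\epsilon(\epsilon+B)^{-1}u\|\le2\epsilon\|u\|\to0.
$$

The uniform bound extends the convergence to all of $L^2$. ∎

## Appendix B: Limitations

**Population-level results.** We give no sample-complexity bound and no efficient implementation of Section 4. The proof uses arbitrarily long windows and an ill-posed extrapolation, so estimation may be much harder than with joint observations.

**Model class.** State spaces are compact, delays equal one step, and mechanisms do not change between stages. Gaussian autoregressions on $\mathbb R^m$ are not covered. Views with hidden mediators remain open. Theorem 1 describes parents that are never shown, but Theorem 2 does not allow them.

**Meaning of genericity.** For continuous modules, Theorem 3(a) concerns Baire category. We do not prove that A2 holds with probability one under a prior on smooth mechanisms. The almost-everywhere statement is for finite state spaces.
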